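# False discovery control in continuously monitored Granger networks singles out exponential forgetting

Claude

*Autonomous unpublished manuscript*

**Adaptive Granger causality analysis reruns the Benjamini–Yekutieli (BY) procedure at every time step on $m$ exponentially weighted deviances. This controls the false discovery rate (FDR) of each map, but not of a map chosen after watching the output. We study the FDR of the set of all links ever displayed, and of maps taken at stopping times. We work in a Gaussian limit model in which null scores are Brownian motions in the filtration of the whole network and are otherwise arbitrarily dependent. One would expect monitoring to cost a second factor $\log m$, on top of the one BY pays for dependence. Under exponential forgetting it does not: over $T$ memory times, the worst-case FDR of BY at level $\alpha$ lies, as $m\to\infty$, between $1-e^{-\alpha(1+2T)}$ and $\alpha(1+2T)$. For every other bounded nonincreasing window it tends to 1, for any fixed $\alpha,T>0$. The correction that a linear step-up rule needs is of order $\log m$ for exponential forgetting, $(\log m)^{3/2+o(1)}$ for the other such windows with square-integrable derivative, and $(\log m)^{2+o(1)}$ for the sliding window. The bound for exponential forgetting is explicit at every $m$. As the forgetting factor tends to 1, it carries over to the exactly computed de-biased deviance in logistic spiking networks of fixed size with locally varying parameters.**

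Granger causality | false discovery rate | exponential forgetting | optional stopping | arbitrary dependence

Functional networks are increasingly reported as movies. In the adaptive Granger causality (AGC) method of Sheikhattar et al. (1), each candidate link is scored by an exponentially weighted, de-biased deviance, and the BY procedure (2) selects links afresh at every time step. Conclusions are then drawn from the moments at which links emerge and from diagrams that pool links over time. A guarantee at each fixed time covers neither use.

Two multiplicity problems meet here. Dependence among $m$ tests can inflate the FDR of the Benjamini–Hochberg procedure (3) by $H_m=\sum_{k\le m}1/k\sim\log m$. BY divides by this factor, which is sharp (4). Separately, a continuously monitored $P$ value falls below a threshold near $1/m$ about $\log m$ times more often than a single look suggests (5).

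Earlier work treats monitoring in three ways. First, one can control the FDR only at fixed times (1, 6). Second, one can make each $P$ value valid uniformly in time and then apply BY (7, 8), which pays for the two problems separately. Third, one can replace the statistic by an e-process or e-detector and use the e-BH procedure (9–12). This avoids the harmonic factor, and ref. 12 obtains error bounds that grow linearly with the monitoring time. Such guarantees need a filtration common to all streams (11; see also ref. 13), and they can fail for running maxima (14). To our knowledge, none of this work determines what happens to unmodified BY on ordinary $P$ values, or how the answer depends on the window.

In this paper we answer both questions. Under exponential forgetting, the logarithm already present in BY also pays for monitoring, and we find the remaining constant to first order in $\alpha$. No other bounded nonincreasing window has this property. Exponential forgetting, usually adopted because it permits recursive computation, is thus characterized by its behavior under multiple testing.

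> **Significance**
>
> Time-resolved network analyses test many links at many times, and investigators choose what to report after seeing the results. In a Gaussian model with arbitrary non-anticipating dependence between links, we show that the standard correction for dependence also absorbs the cost of this choice, up to a factor set by the duration of monitoring. Among monotone weightings of the past, this holds only for exponential discounting. With a sliding window, the worst-case error tends to 100% as the network grows.

## Theory and Algorithms

**Preliminaries and Notations.** Each link has $d$ coefficients, with $d$ fixed. Let $g$, $G$ and $h=g/G$ be the density, survival function and hazard rate of the norm of a standard Gaussian vector in $\mathbb R^d$, and define $r_q$ by $G(r_q)=q$. Since $g$ is log-concave, $h$ is nondecreasing. We also use the standard facts
$$G(r)\sim c_d\,r^{d-2}e^{-r^2/2},\qquad h(r)\sim r,\qquad r_q^2\sim2\log(1/q).$$
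Throughout, $L=\log m$.

A *window* is a bounded, right-continuous, nonincreasing function $w:[0,\infty)\to[0,\infty)$ with $\int w^2=1$. It is *exponential* if $w(s)=\sqrt{2\mu}\,e^{-\mu s}$; we then measure time in memory times, so that $\mu=1$. The *sliding* window is $\mathbf 1_{[0,1)}$. A window is *smooth* if it is absolutely continuous on $[0,\infty)$ with $w'\in L^2$. In that case we set
$$\sigma_w^2=\int_0^\infty w'(s)^2\,ds-\tfrac14w(0)^4 .$$
This is the squared distance from $w'$ to the span of $w$, so it vanishes exactly for exponential windows.

An *admissible system* consists of a filtration $(\mathcal F_t)_{t\in\mathbb R}$, continuous adapted $P$ value processes $p^1,\dots,p^m$ on $[0,T]$, and a set $\mathcal N$ of $m_0$ null links. For $i\in\mathcal N$ we require
$$p^i_t=G(|X^i_t|),\qquad X^i_t=\int_{-\infty}^tw(t-s)\,dB^i_s, \tag{1}$$
where $B^i$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion. Nothing else is assumed. Correlations between links may change with the history, and non-null links are unrestricted. The common filtration expresses Granger non-causality: the score of an absent link is unpredictable from the past of the entire network.

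**The Monitored Maps.** Fix a slope $q\in(0,1)$. Let $k_t$ be the largest $k\ge0$ such that at least $k$ of the $P$ values at time $t$ are at most $qk$. The map at time $t$ and the *cumulative map* are
$$R_t=\{i:p^i_t\le qk_t\},\qquad U=\bigcup_{0\le t\le T}R_t .$$
Note that $|R_t|=k_t$. BY at level $\alpha$ uses $q=\alpha/(mH_m)$.

For a random set $S$, put $\mathrm{FDR}(S)=\mathbb E\big[|S\cap\mathcal N|/\max(|S|,1)\big]$. The *worst-case rate* $\Phi_w(q)$ is the supremum of $\mathrm{FDR}(U)$ and $\mathrm{FDR}(R_\tau)$ over admissible systems and stopping times $\tau\in[0,T]$.

**Error Control for the Monitored Maps.** We state four results. All proofs are in the *SI Appendix*.

***(i) The two costs add under exponential forgetting.***

**Theorem 1.** *Let $w$ be smooth. For every $m$, $q$, $T$, admissible system and stopping time $\tau\in[0,T]$, both $\mathrm{FDR}(U)$ and $\mathrm{FDR}(R_\tau)$ are at most*
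$$m_0q\left[1+\log\frac1q+\frac T2\,w(0)^2h(r_q)^2+\frac{T\sigma_w}{\sqrt{2\pi}}\int_0^{r_q}h(r)^2\,dr\right]. \tag{2}$$
*For the exponential window this equals*
$$m_0q\left[1+\log(1/q)+T\,h(r_q)^2\right]. \tag{3}$$
*In particular, BY with exponential forgetting satisfies $\limsup_{m\to\infty}\Phi_w\le\alpha(1+2T)$.*

In Eq. **3**, the term $\log(1/q)$ pays for dependence, and $T\,h(r_q)^2\sim2T\log(1/q)$ pays for monitoring. The last term of Eq. **2** has the larger order $(\log(1/q))^{3/2}$, and it disappears only for exponential windows.

***(ii) The constant is sharp to first order in $\alpha$.***

**Theorem 2.** *Let $w$ be exponential, fix $\alpha,T>0$, and let $q=\alpha/(mH_m)$. If all links are null and independent, then $\liminf_{m\to\infty}\mathrm{FDR}(U)\ge1-e^{-2\alpha T}$. Moreover,*
$$\liminf_{m\to\infty}\Phi_w(q)\ge1-e^{-\alpha(1+2T)}.$$

At a single time, BY is conservative by a factor $H_m$ for independent links. Under monitoring, even independent links need the logarithm.

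***(iii) Every other window fails.***

**Theorem 3.** *Fix $T>0$ and a window $w$ that is not exponential. There is $c>0$ such that, for $L^{-3}\le mq\le L^{-1/2}$ and $m\to\infty$, some admissible system with all links null has*
$$\mathrm{FDR}(U)\ge1-\exp\!\left(-\frac{c\,mq\,L^{3/2}}{(\log L)^{5/2}}\right)-o(1).$$
*For the sliding window, $L^{3/2}/(\log L)^{5/2}$ can be replaced by $L^2/(\log L)^{7/2}$. In particular, $\Phi_w\to1$ for BY at any fixed level.*

The reason is geometric. Consider a rare fluctuation that will peak at time $t+a$. Up to time $t$, its profile is proportional to $w(a+\cdot)$. If $w$ is exponential, this looks exactly like a smaller fluctuation peaking now, so choosing the time and choosing the rank threshold exploit the same freedom. For any other window, the past reveals when the peak will come. Each resolvable instant then gives a fresh opportunity to realize the worst case of BY.

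**Corollary 1.** *Fix $T>0$ and $\alpha\in(0,1)$, and let $q^*=\sup\{q:\Phi_w(q)\le\alpha\}$. For large $m$ and some $c>0$, the following bounds hold.*

| Window | Lower bound on $mq^*$ | Upper bound on $mq^*$ |
|---|---|---|
| Exponential | $\dfrac{\alpha-o(1)}{(1+2T)L}$ | $\dfrac{-\log(1-\alpha)+o(1)}{(1+2T)L}$ |
| Smooth, not exponential | $cL^{-3/2}$ | $L^{-3/2}(\log L)^3$ |
| Sliding | $cL^{-2}$ | $L^{-2}(\log L)^4$ |

*The upper bound in the second row holds for every non-exponential window.*

***(iv) From the limit model to spike trains.*** Consider a fixed number $C$ of neurons and $m=C(C-1)$ links. The covariate vector $x_t$ contains a constant and the spike counts of each neuron in $d$ fixed disjoint lag windows. Given the past, neurons spike independently in bin $t\in\mathbb Z$, and neuron $c$ does so with probability $\mathrm{logit}^{-1}(\omega_t^{(c)\prime}x_t)$.

Let $\beta$ be the forgetting factor and $\varepsilon=1-\beta$. We assume that the parameters are deterministic and vary *locally*: $\sup_t|\omega^{(c)}_t-\omega^{(c)}|=O(\sqrt\varepsilon)$ for fixed vectors $\omega^{(c)}$. This is the scale of the local alternatives in ref. 1. A link is null if its coefficients vanish for all $t$ and $\beta$.

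For a target neuron with spike indicators $n_u$, the weighted log-likelihood is
$$\ell_t(\omega)=\varepsilon\sum_{u\le t}\beta^{t-u}\left[n_u\,\omega'x_u-\log(1+e^{\omega'x_u})\right].$$
In the full and the reduced model, let $\hat\omega$ maximize $\ell_t(\omega)-\gamma\|\omega\|_1$, and let $\ell_t^\sharp=\ell_t-\frac12\dot\ell_t'\ddot\ell_t^{-1}\dot\ell_t$, evaluated at $\hat\omega$. For a null link, the de-biased deviance difference of ref. 1 is
$$D_t=\frac{2(1+\beta)}{1-\beta}\left(\ell^\sharp_{t,\mathrm{full}}-\ell^\sharp_{t,\mathrm{reduced}}\right).$$
We use this statistic for every link. Its $P$ value is the $\chi^2_d$ tail probability, or 1 if $D_t$ is undefined.

**Theorem 4.** *In this model let $\gamma=o(\varepsilon^{1/3})$, fix $q$ and $T$, and form the maps at bins $0\le t\le T/\varepsilon$. As $\beta\to1$, the upper limits of $\mathrm{FDR}(U)$ and of $\mathrm{FDR}(R_\tau)$, for any stopping times $\tau$ in this range, are at most the quantity in Eq. **3**.*

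**Algorithm 1: AGC Maps with Control over the Whole Recording**

*Input:* deviances for $m$ links over $K$ bins, forgetting factor $\beta$, target $\alpha$.

1. Set $T=(1-\beta)K$ and choose $q$ with $mq[1+\log(1/q)+T\,h(r_q)^2]\le\alpha$.
2. At each bin, apply the step-up rule with critical values $q,2q,\dots,mq$ to the ordinary $\chi^2_d$ $P$ values.

*Output:* the cumulative map, or the map at a stopping time.

**Summary of Advantages over Existing Work.** Algorithm 1 changes only the slope used in ref. 1. Applying BY to time-uniform $P$ values gives a first critical value of order $1/(mL^2)$, by Eq. **S3** below, so Algorithm 1 gains a factor of order $\log m$ there.

Methods based on e-values (9–12) can also avoid a double penalty, and we make no claim of greater power than these. What is new is that ordinary $P$ values already suffice, with a first-order sharp constant, and that they do so for exactly one window shape.

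## Applications

**A Numerical Example.** Take 20 neurons, so that $m=380$, with $d=2$, $T=10$ and $\alpha=0.1$. For $d=2$ we have $h(r_q)^2=2\log(1/q)$, and Eq. **3** is at most $380\,q[1+21\log(1/q)]$. Hence $q=8.9\times10^{-7}$ is valid in the limit model. For comparison, approximate the time-uniform $P$ value of a minimum $u$ by $u[1+2T\log(1/u)]$ and apply BY. The first critical value is then about $1.3\times10^{-7}$, seven times smaller.

**Interim Analyses of Accumulating Data.** Suppose that the null statistics are $|B^i_s|^2/s$, with Brownian motions in a common filtration, and that they are inspected continuously for sample sizes $n\le s\le\rho n$. The time change $s=ne^{2t}$ gives Eq. **1** with the exponential window and $T=\frac12\log\rho$. BY on the unadjusted $P$ values therefore has FDR at most $\alpha(1+\log\rho)+o(1)$ as $m\to\infty$. This holds at any stopping time and for the union of all interim rejections.

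## Discussion and Concluding Remarks

**Summary of Our Contributions.** Forgetting factors and sliding windows are often treated as interchangeable once their effective lengths are matched. For worst-case error under monitoring they are not. With exponential forgetting, the costs of dependence and of repeated looks add. With a sliding window they multiply, up to powers of $\log\log m$, and the other smooth windows lie in between.

**Limitations of Our Approach.**

***Worst-case dependence.*** The systems that prove Theorem 3 and the second part of Theorem 2 have correlations that react to the past. They belong to the class covered by Theorem 1, but we do not claim that a logistic network produces them. These lower bounds are asymptotic in $m$ and concern linear step-up rules.

***Scope of the spiking result.*** Theorem 4 assumes a fixed network size, local parameter changes and exact penalized estimates. It does not cover the error of a recursive approximation, links that were present earlier, or subsets of $U$ selected afterward, for example by smoothed $J$-statistics.

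## SI Appendix

### 1. Proof of Theorem 1

Put $V(r)=\min\{1,q/G(r)\}$.

**Reduction to one link.** This step uses the self-consistency argument of ref. 15 and stops each hypothesis at its own time, as in ref. 10. The function $V$ is a continuous majorant of a multiple of the BY calibrator (16).

We have $i\in R_t$ exactly when, for some $k\ge1$, both $p^i_t\le qk$ and at least $k$ of the $P$ values are at most $qk$. The set of such times is closed. So the first time $\tau_i$ at which $i\in R_t$ is attained and is a stopping time; we set $\tau_i=T$ if there is none. If $i\in U$, then $|U|\ge|R_{\tau_i}|\ge\max\{1,p^i_{\tau_i}/q\}$. Therefore
$$\frac{|U\cap\mathcal N|}{\max(|U|,1)}\le\sum_{i\in\mathcal N}V(|X^i_{\tau_i}|). \tag{S1}$$
The same inequality holds for $R_\tau$, with every $\tau_i=\tau$. It remains to bound $\mathbb EV(|X_\tau|)$ for one null link and an arbitrary stopping time $\tau\in[0,T]$.

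**Smoothing.** We can write
$$V(r)=q+\int_0^r\frac{J_0}{g},\qquad J_0=qh^2\,\mathbf 1_{(0,r_q)}.$$
The function $J_0$ increases and then drops to zero. It is therefore an almost everywhere limit of smooth unimodal functions $J$, with $0\le J\le J_0$ and compact support in $(0,\infty)$.

Put $F(x)=q+\int_0^{|x|}J/g$. Then $F$ is smooth and its gradient has compact support. Also $F\le V(|\cdot|)$, and $F\to V(|\cdot|)$ uniformly by dominated convergence.

Let $\mathcal LF=\nabla^2\!\cdot F-x\cdot\nabla F$, where $\nabla^2\!\cdot$ denotes the Laplacian. In polar coordinates, $\mathcal LF=J'(|x|)/g(|x|)$. For a standard Gaussian vector $X$ it follows that
$$\begin{aligned}\mathbb EF(X)&\le\int_0^1\min(1,q/p)\,dp=q\left[1+\log(1/q)\right],\\ \mathbb E(\mathcal LF(X))^+&=\int(J')^+=\max J\le q\,h(r_q)^2,\\ \mathbb E|\nabla F(X)|&=\int J\le q\int_0^{r_q}h^2.\end{aligned} \tag{S2}$$

**Dynamics.** Since $\langle w,w'\rangle=-w(0)^2/2$, we have $w'=-\frac12w(0)^2w+\sigma_wf$ for a unit vector $f\perp w$ in $L^2[0,\infty)$. The stochastic Fubini theorem gives
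$$dX_t=w(0)\,dB_t+\left(-\tfrac12w(0)^2X_t+\sigma_wZ_t\right)dt,\qquad Z_t=\int_{-\infty}^tf(t-s)\,dB_s.$$
At each fixed time, $X_t$ and $Z_t$ are independent standard Gaussian vectors.

Because $B$ is a Brownian motion in the common filtration, Itô's formula and optional stopping apply at $\tau$. Bounding each drift term by its positive part and extending the integral to $T$ gives
$$\mathbb EF(X_\tau)\le\mathbb EF(X_0)+\int_0^T\mathbb E\left[\tfrac12w(0)^2(\mathcal LF(X_t))^++\sigma_w(\nabla F(X_t)\cdot Z_t)^+\right]dt.$$
By independence, $\mathbb E(\nabla F(X_t)\cdot Z_t)^+=\mathbb E|\nabla F(X_t)|/\sqrt{2\pi}$. Insert Eq. **S2**, let $J\to J_0$, and use Eq. **S1**. This proves Eq. **2**.

For the exponential window, $w(0)^2=2$ and $\sigma_w=0$. For BY, $mq=\alpha/H_m$, $\log(1/q)\sim H_m$ and $h(r_q)^2\sim2H_m$. ∎

### 2. Proof of Theorem 2

We use the following result on chi processes (5). Let $X$ have independent, continuous, stationary standard Gaussian coordinates whose covariance is $1-|t|+o(|t|)$ near 0 and is less than 1 in absolute value for $t\ne0$. Then, for fixed $T>0$,
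$$\mathbb P\Big(\max_{[0,T]}|X_t|\ge r\Big)\sim Tr^2G(r)\qquad(r\to\infty). \tag{S3}$$
This applies to the exponential and sliding windows. When all links are null, $\mathrm{FDR}(U)=\mathbb P(U\ne\emptyset)$.

**Independent links.** A link is displayed whenever its $P$ value is at most $q$. By Eq. **S3**, this happens to a given link with probability $(2\alpha T+o(1))/m$. Independence gives the first claim.

**Dependent links.** Fix $0<\eta<\min(T,1/3)$ and run the links independently until $T'=T-\eta$. The probability that no $P$ value has reached $q$ by then tends to $e^{-2\alpha T'}$.

For integers $j$ with $\eta L\le j\eta\le(1-\eta)L$, let group $j$ consist of the links with $e^{-(j+1)\eta}<p_{T'}\le e^{-j\eta}$. There are $O(L)$ groups, and their sizes are binomial with means at least a constant times $m^\eta$. By Chebyshev's inequality, with probability tending to 1 every group has size at least
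$$\nu_j=(1-\eta)(1-e^{-\eta})\,me^{-j\eta}.$$

Give each group a new independent Brownian motion $\Xi^j$. After $T'$, drive each member $i$ by $O_i\,d\Xi^j$, where $O_i$ is an orthogonal matrix taking the first coordinate vector to the direction of $X^i_{T'}$. Links in no group continue independently. The system is admissible by Lévy's characterization.

Define $a_j,b_j$ by $G(a_j)=e^{-j\eta}$ and $G(b_j)=q\nu_j$. The first coordinate of $O_i'X^i_t$, and hence $|X^i_t|$, is at least $Y^j_t$, where
$$dY^j=-Y^j\,dt+\sqrt2\,d\Xi^j_1,\qquad Y^j_{T'}=a_j.$$
If $Y^j$ reaches $b_j$ by time $T$ and the group has size at least $\nu_j$, the whole group is displayed.

Uniformly in $j$, we have $a_j\asymp\sqrt L$ and $b_j-a_j\to0$. The scale function of $Y^j$ is $s(y)=\int_0^ye^{u^2/2}du\sim e^{y^2/2}/y$. Thus $Y^j$ hits $b_j$ before $a_j-1$ with probability
$$\frac{s(a_j)-s(a_j-1)}{s(b_j)-s(a_j-1)}\sim e^{-(b_j^2-a_j^2)/2}\sim\frac{G(b_j)}{G(a_j)}=\frac{(1-\eta)(1-e^{-\eta})\,\alpha}{H_m}.$$
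To stay between these barriers for time $\eta$, the increment of $\sqrt2\,\Xi^j_1$ must be at least $(a_j-1)\eta-1$. This has probability $e^{-\Omega(L)}$, so the time limit does not change the asymptotics.

The processes $Y^j$ are independent of each other and of $\mathcal F_{T'}$, and there are $(1-2\eta)L/\eta+O(1)$ of them. Hence
$$\limsup_{m\to\infty}\mathbb P(U=\emptyset)\le\exp\left(-2\alpha T'-\alpha(1-2\eta)(1-\eta)\frac{1-e^{-\eta}}\eta\right).$$
Letting $\eta\to0$ proves the second claim. ∎

### 3. Proofs of Theorem 3 and Corollary 1

Let $S_af=f(a+\cdot)$. This is a strongly continuous contraction semigroup on $L^2[0,\infty)$. For a unit vector $f$, let $\psi_f(a)$ be the distance from $S_af$ to the span of $f$. Constants below may depend on $w$, $d$ and $T$.

**Step 1: a non-exponential window changes shape.** We claim that, for some $c>0$ and $0<a_0\le T/2$,
$$\psi_w(a)\ge ca^\kappa\qquad(0<a\le a_0), \tag{S4}$$
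with $\kappa=1$. Otherwise there are $a_n\to0$ with $\psi_w(a_n)=o(a_n)$. Put $\rho_n=\langle S_{a_n}w,w\rangle\in[0,1]$. Telescoping gives
$$\|S_{ka_n}w-\rho_n^kw\|\le k\,\psi_w(a_n).$$
Taking $k=\lfloor a/a_n\rfloor$ shows that $S_aw=\rho(a)w$ for every $a$. The function $\rho$ is continuous and multiplicative with $\rho(0)=1$, so $\rho(a)=e^{-\mu a}$. Then $\int_a^\infty w^2=e^{-2\mu a}$, and $w$ is exponential, a contradiction.

For the sliding window, $\psi_w(a)^2=a(1-a)$ for $a\le1$, so Eq. **S4** holds with $\kappa=1/2$.

**Step 2: scales.** Put
$$\theta=\log\frac4{mq}\asymp\log L,\qquad v=\frac{2\theta}L,\qquad\Delta=\left(\frac\theta{\sqrt L}\right)^{1/\kappa}.$$
Choose $\delta$ with $\int_0^\delta w^2=v$, so that $\delta\asymp\theta/L$. Define the unit vector $\tilde w=S_\delta w/\sqrt{1-v}$. Monotonicity gives
$$\|w-S_\delta w\|^2\le w(0)\int(w-S_\delta w)\le w(0)^2\delta,$$
and hence $\|\tilde w-w\|=O(\sqrt{\theta/L})$.

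Let $\mathcal A=\{\Delta,2\Delta,\dots\}\cap(0,a_0]$, so that $|\mathcal A|\asymp1/\Delta$ and $|\mathcal A|\le L$ for large $m$. For $a\in\mathcal A$ and large $m$,
$$\psi_{\tilde w}(a)\ge\psi_w(a)-2\|\tilde w-w\|\ge\frac{c\,\theta}{2\sqrt L}. \tag{S5}$$
Let $f_a\perp\tilde w$ be the unit vector with $\langle S_a\tilde w,f_a\rangle=\psi_{\tilde w}(a)$.

**Step 3: disjoint groups.** Give each link an independent Brownian motion $W$. For $s,a\in\mathcal A$, define
$$Y_s=\int_{-\infty}^s\tilde w(s-u)\,dW_u,\qquad Z_{s,a}=\int_{-\infty}^sf_a(s-u)\,dW_u.$$
Put $x_j=\sqrt{L+2j}$ for $0\le j\le j_*=\lfloor L/\theta\rfloor$. A link *qualifies* at $s$ if
$$x_0\le|Y_s|<x_{j_*}\qquad\text{and}\qquad\max_{a\in\mathcal A}|Z_{s,a}|\le\theta^{3/4}.$$
For $j<j_*$, group $(s,j)$ consists of the links that first qualify at $s$ and have $x_j\le|Y_s|<x_{j+1}$.

Condition on a value of $Y_s$ with $x_0\le|Y_s|<x_{j_*}$. Each $Z_{s,a}$ is still standard Gaussian. At an earlier time $s-a\in\mathcal A$, the vector $Z_{s-a,a}$ has conditional mean $\psi_{\tilde w}(a)Y_s$ and covariance at most the identity. By Eq. **S5**, this mean has norm at least $c\theta/2\ge2\theta^{3/4}$.

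Since $G(\theta^{3/4})=o(1/L)$, a union bound shows that the link qualifies at $s$, and at no earlier time, with conditional probability $1-o(1)$. The size of group $(s,j)$ is therefore binomial with mean
$$(1-e^{-1}+o(1))\,mG(x_j)\ge m^{1/3}.$$
There are at most $L^2$ groups. With probability tending to 1, each has size at least $\nu_j=mG(x_j)/2$.

**Step 4: one chance per group.** Each link follows its own $W$ until it joins a group. After time $s$, each member $i$ of group $(s,j)$ is driven by $O_i\,d\Xi^{s,j}$. Here the $\Xi^{s,j}$ are new independent Brownian motions, and $O_i$ is an orthogonal matrix taking the first coordinate vector to the direction of that link's $Y_s$. Membership is decided from the past, so the system is admissible by Lévy's characterization.

At time $s+\delta\le T$, every member satisfies
$$|X^i_{s+\delta}|\ge\sqrt{1-v}\,x_j+\sqrt v\,\zeta_{s,j},$$
where the $\zeta_{s,j}$ are independent standard normal variables, independent of all the $W$.

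Put $b_j=x_j+\theta/x_j$. For large $m$, $G(b_j)\le2e^{-\theta}G(x_j)=q\nu_j$. A group of size at least $\nu_j$ is therefore displayed whenever
$$\zeta_{s,j}\ge z_j:=\frac{b_j-\sqrt{1-v}\,x_j}{\sqrt v}.$$
With $y=x_j\sqrt v$ we have $y^2=2\theta+O(1)$ and $z_j=\theta/y+y/2+O(yv)$. Thus
$$z_j^2=2\theta+\frac{(2\theta-y^2)^2}{4y^2}+o(1)=2\theta+o(1).$$
It follows that $\mathbb P(\zeta_{s,j}\ge z_j)$ is at least a constant times $e^{-\theta}/\sqrt\theta\asymp mq/\sqrt\theta$.

The number of groups is of order $L/(\theta\Delta)$, so
$$\mathbb P(U=\emptyset)\le\exp\left(-\frac{c'\,mq\,L^{1+1/(2\kappa)}}{\theta^{3/2+1/\kappa}}\right)+o(1).$$
The cases $\kappa=1$ and $\kappa=1/2$ give Theorem 3. ∎

**Proof of Corollary 1.** In a fixed all-null system, $\mathbb P(U\ne\emptyset)$ is nondecreasing in $q$. The upper bounds on $q^*$ thus follow from Theorems 2 and 3. The first two lower bounds follow from Theorem 1, because $\int_0^{r_q}h^2\sim r_q^3/3$.

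For the sliding window, Eq. **S3** gives a constant $K$ such that $\mathbb P(\min_tp_t\le u)\le Ku[1+\log(1/u)]$ for all $u\in(0,1]$. Consequently
$$\mathbb E\max_tV(|X_t|)=q+q\int_q^1\mathbb P\big(\min_tp_t\le u\big)\frac{du}{u^2}=O\!\left(q[1+\log(1/q)]^2\right).$$
Eq. **S1**, which holds for every window, completes the proof. ∎

### 4. Proof of Theorem 4

Eq. **S1** is pathwise and also holds in discrete time, so it suffices to treat one null link. Write $\omega$ for the fixed parameter vector of its target, and put
$$\lambda_t=\mathrm{logit}^{-1}(\omega_t'x_t),\qquad\pi_t=\mathrm{logit}^{-1}(\omega'x_t),\qquad v_t=\pi_t(1-\pi_t).$$
Below, "uniformly" refers to $0\le t\le T/\varepsilon$.

**Averaging.** The spike history that determines $x_t$ is a finite Markov chain. In a fixed number of steps it moves between any two states with probability bounded below. It therefore mixes geometrically, and its marginals are within $O(\sqrt\varepsilon)$ of the stationary law of the *baseline* chain with parameters $\omega^{(c)}$.

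Let $f$ have baseline mean zero, and let $a_u$ be bounded and deterministic. Then $\varepsilon\sum_{u\le t}\beta^{t-u}a_uf(x_u)$ has second moment $O(\varepsilon)$ and changes by $O(\varepsilon)$ per step. A grid argument shows that it is $o_P(1)$ uniformly.

In particular, $-\ddot\ell_t(\omega)\to\Sigma$ uniformly in probability, where $\Sigma$ is the baseline mean of $v_tx_tx_t'$. This matrix is positive definite because every spike history has positive probability.

Since $\lambda_u-\pi_u=v_ux_u'(\omega_u-\omega)+O(\varepsilon)$, the score $s_t=\dot\ell_t(\omega)$ satisfies, uniformly,
$$s_t=\varepsilon\sum_{u\le t}\beta^{t-u}x_u(n_u-\lambda_u)+\Sigma\,\varepsilon\sum_{u\le t}\beta^{t-u}(\omega_u-\omega)+o_P(\sqrt\varepsilon). \tag{S6}$$
The first term is $\beta^t$ times a martingale. Doob's inequality then gives $s_t=O_P(\sqrt\varepsilon)$ uniformly.

**The deviance.** The third derivatives of $\ell_t$ are bounded. By concavity, both penalized estimates are uniformly within $O_P(\rho)$ of $\omega$, where $\rho=\sqrt\varepsilon+\gamma$.

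In either model, $\ell^\sharp_t$ is the maximum of the quadratic Taylor polynomial of $\ell_t$ at $\hat\omega$. This polynomial and the one at $\omega$ have maximizers within $O_P(\rho)$ of $\omega$. In that neighborhood they differ by $O_P(\rho^3)=o_P(\varepsilon)$. With the subscript $R$ denoting the reduced coordinates, we obtain, uniformly,
$$D_t=\frac2\varepsilon\left(s_t'\Sigma^{-1}s_t-s_{t,R}'\Sigma_{RR}^{-1}s_{t,R}\right)+o_P(1)=\frac2\varepsilon|As_t|^2+o_P(1).$$
The second equality is the block inversion formula. Its matrix $A$ satisfies $A\Sigma A'=I_d$, and $A\Sigma z=0$ for every $z$ in the reduced parameter space.

For a null link, $A$ therefore annihilates the second term of Eq. **S6**. Hence $D_t=|X_t|^2+o_P(1)$ uniformly, where
$$X_t=\sqrt{2\varepsilon}\sum_{u\le t}\beta^{t-u}\xi_u,\qquad\xi_u=Ax_u(n_u-\lambda_u).$$
The $\xi_u$ are bounded martingale differences in the filtration of the whole network. Their conditional covariances are $\Gamma_u=v_uAx_ux_u'A'+O(\sqrt\varepsilon)$, and the leading term has baseline mean $I_d$. By averaging and the martingale central limit theorem (17), $X_t$ converges in law to $N(0,I_d)$ along every sequence $t=t(\varepsilon)$.

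**Stopping.** Take $F$ as in section 1, with Hessian $\ddot F$. We have $X_t=\beta X_{t-1}+\sqrt{2\varepsilon}\,\xi_t$, and these increments are $O(\sqrt\varepsilon)$. By Taylor's formula, the conditional mean of $F(X_t)-F(X_{t-1})$ is
$$\varepsilon\,\mathcal LF(X_{t-1})+\varepsilon\,\mathrm{tr}\!\left[(\Gamma_t-I_d)\ddot F(X_{t-1})\right]+O(\varepsilon^{3/2}).$$

Cut time into blocks of length $\lceil\varepsilon^{-1/2}\rceil$. Within a block, both the displacement of $X$ and the average of $\Gamma_t-I_d$ are $O(\varepsilon^{1/4})$ in $L^2$. So the largest absolute partial sum of the trace terms has expectation $O(\varepsilon^{1/4})$. Optional stopping, the central limit theorem and Eq. **S2** now give
$$\limsup_{\beta\to1}\mathbb EF(X_\tau)\le q\left[1+\log(1/q)+T\,h(r_q)^2\right].$$
Finally, let $J\to J_0$. Since $V$ is bounded and uniformly continuous, replacing $|X_\tau|$ by $\sqrt{\max(D_\tau,0)}$ changes the expectation of $V$ by $o(1)$. Summing over the null links proves the theorem. ∎

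## References

1. Sheikhattar A, et al. (2018) Extracting neuronal functional network dynamics via adaptive Granger causality analysis. *Proc Natl Acad Sci USA* 115:E3869–E3878.
2. Benjamini Y, Yekutieli D (2001) The control of the false discovery rate in multiple testing under dependency. *Ann Stat* 29:1165–1188.
3. Benjamini Y, Hochberg Y (1995) Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J R Stat Soc B* 57:289–300.
4. Guo W, Rao MB (2008) On control of the false discovery rate under no assumption of dependency. *J Stat Plan Inference* 138:3176–3188.
5. Piterbarg VI (1996) *Asymptotic Methods in the Theory of Gaussian Processes and Fields* (Am Math Soc, Providence, RI).
6. Gandy A, Lau FDH (2013) Non-restarting cumulative sum charts and control of the false discovery rate. *Biometrika* 100:261–268.
7. Johari R, Koomen P, Pekelis L, Walsh D (2022) Always valid inference: Continuous monitoring of A/B tests. *Oper Res* 70:1806–1821.
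8. Li B, Bai L, Wu W (2025) Asymptotic uniform false discovery rate control for inference of time-varying correlations. arXiv:2512.10467.
9. Wang R, Ramdas A (2022) False discovery rate control with e-values. *J R Stat Soc B* 84:822–852.
10. Xu Z, Wang R, Ramdas A (2021) A unified framework for bandit multiple testing. *Adv Neural Inf Process Syst* 34.
11. Wang H, Dandapanthula S, Ramdas A (2025) Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539.
12. Dandapanthula S, Ramdas A (2025) Multiple testing in multi-stream sequential change detection. arXiv:2501.04130.
13. E-processes in a common filtration: A dependence structure for merging p-values (2026) arXiv:2612.26661.
14. Tavyrikov Y, Goeman JJ, de Heide R (2025) Carefree multiple testing with e-processes. arXiv:2501.19360.
15. Blanchard G, Roquain E (2008) Two simple sufficient conditions for FDR control. *Electron J Stat* 2:963–992.
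16. Xu Z, Wang R, Ramdas A (2024) Post-selection inference for e-value based confidence intervals. *Electron J Stat* 18:2292–2338.
17. Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic, New York).
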